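# Exact convergence rates of Bregman Peaceman-Rachford splitting and other descent methods for definable nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence rates of nonconvex splitting methods are usually upper bounds in terms of an unknown Kurdyka-Łojasiewicz (KL) exponent. In this article, we determine the rates that actually occur. To each critical point of a proper lower semicontinuous function definable in an o-minimal structure, we attach a finite list of scalar gradient flows. Every descent sequence that converges to the point, together with its values, converges either linearly or at the rate of one of these flows, up to constant factors in distance and time. Each entry of the list occurs. For globally subanalytic functions, the sublinear rates are exactly $k^{-1/(\alpha-2)}$, with $\alpha$ in an explicitly described finite set of rationals. The results apply to bounded runs of the three-block Bregman Peaceman-Rachford splitting method when its relaxation factors satisfy $0<r+s<2$ and its penalty and kernel modulus are large enough. Under additional convexity assumptions, this method attains each entry with a suitable kernel. An example shows that all these sequences can converge linearly while the KL exponent is arbitrarily close to one.

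**Keywords:** exact convergence rate, Peaceman-Rachford splitting method, Bregman distance, nonconvex nonseparable optimization, Kurdyka-Łojasiewicz property, o-minimal structure

**MSC 2020:** 90C26, 65K05, 49J52, 41A25, 03C64

## 1 Introduction

Sparse signal recovery [1] and background/foreground extraction [2] lead to nonconvex problems whose blocks of variables are linked by linear constraints. Guo et al. [3] studied the alternating direction method of multipliers (ADMM) for two separable blocks, and Liu et al. [4] studied Peaceman-Rachford splitting with a coupling term. Zhao, Lan, and Xu [5] then proposed the three-block Bregman Peaceman-Rachford splitting method (3-BPRSM) for

$$\min\ f(x)+g(y)+h(z)+l(x,y,z)\quad\text{s.t.}\quad Ax+y+z=b,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, $f$ is proper and lower semicontinuous, and $g,h,l$ have Lipschitz gradients. Their rate theorem [5, Theorem 3.11] assumes a Kurdyka-Łojasiewicz (KL) exponent $\theta$. For $\theta\in(1/2,1)$, it bounds the primal-dual error by

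$$\|\omega^k-\omega^*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big).\tag{1.2}$$

This estimate goes back to Attouch and Bolte [6] and is standard for the descent methods of Attouch et al. [7]. Much work has therefore gone into computing $\theta$. Li and Pong [8] developed a calculus of exponents, and recent results treat composition and symmetry [9], piecewise linear-quadratic functions on the sphere [10], and deep matrix factorization [11]. However, (1.2) is one-sided even when the best $\theta$ is known. It does not say whether a run has a definite order of convergence, which orders are possible, or whether they depend on the parameters of the method.

More is known in continuous time. Kurdyka et al. [12] attached finitely many rational characteristic exponents to a critical point of an analytic function. They showed that along each gradient trajectory converging to that point, the value gap is asymptotic to a multiple of one such power of the distance. Kurdyka and Parusiński [13] developed this theory for $C^1$ definable functions, and Choi and Hung [14] characterized convergence rates for analytic gradient flows and nonlinear evolution equations. These arguments use a continuous trajectory that follows the gradient, exactly or asymptotically. The iterates of a splitting method need not follow a subgradient, and their values can jump. We are not aware of a corresponding theory for general nonsmooth descent sequences.

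The purpose of this article is to provide one. Its contributions are as follows.

- **(N1)** At each critical point of a proper lower semicontinuous definable function, descent sequences converging to the point together with their values have only finitely many possible sublinear rates. We prove matching upper and lower bounds, describe these rates geometrically, and show that each occurs (Theorem 3.9).
- **(N2)** For globally subanalytic functions, we give a formula for the exact exponents. Along each such sequence, the distance to the limit is eventually at most a constant times $k$ times the stationarity residual, whatever the exponent (Theorem 3.10).
- **(N3)** For definable (1.1), $0<r+s<2$, and large enough penalty and kernel modulus, the sublinear rates of bounded runs of 3-BPRSM belong to a list that depends only on the problem and the limit (Theorem 3.12). If $f$ is weakly convex and the reduced smooth term is strongly convex in $z$, suitable kernels attain the whole list (Theorem 3.13).
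- **(N4)** The bound (1.2) can be arbitrarily pessimistic, both at a global minimizer and at an isolated critical point of a polynomial (Section 4).

Two ideas in the proof come from earlier work: bounded control functions [12,13], and the selection of points of nearly least slope on level sets [15,16]. We make this selection for each value and each distance simultaneously. The resulting two-variable KL inequality remains usable for discrete steps.

Section 2 collects definitions and tools. Section 3 presents the algorithm and proves the main results. Section 4 gives examples, and Section 5 lists remaining questions.

## 2 Preliminaries

Throughout, $\Phi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $\partial\Phi$ is its limiting subdifferential, and $|\partial\Phi|(u)=d(0,\partial\Phi(u))$, with $d(0,\emptyset)=+\infty$. A point $\bar u$ is critical if $0\in\partial\Phi(\bar u)$. We write $\asymp$ when a ratio eventually lies between two positive constants. The Bregman distance of a differentiable convex kernel $\phi$ is $\Delta_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$.

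"Definable" refers to a fixed o-minimal structure on the real field [17]. Examples are the semialgebraic sets, the globally subanalytic sets (which include them), and the structure generated by these and the exponential function.

**Definition 2.1.** A sequence $\{u^k\}\subset\operatorname{dom}\Phi$ is a *descent sequence* with constant $a>0$ if, for all $k\ge1$,

$$\Phi(u^{k-1})-\Phi(u^k)\ge a\,d_k^2,\qquad d_k:=\max\{\|u^k-u^{k-1}\|,\ |\partial\Phi|(u^k)\}.\tag{2.1}$$

It *descends to* $\bar u$ if $u^k\to\bar u$ and $\Phi(u^k)\to\Phi(\bar u)$. Then $\bar u$ is critical, and we put

$$t_k=\|u^k-\bar u\|,\qquad \tau_k=\Phi(u^k)-\Phi(\bar u).$$

If some $\tau_k$ is zero, then $u^j=\bar u$ for all $j\ge k$, and the sequence *terminates*. In all cases,

$$|t_{k+1}-t_k|\le d_{k+1}\le\sqrt{\tau_k/a}.\tag{2.2}$$

**Definition 2.2.** A *gauge* is a definable function $\psi:(0,\epsilon)\to(0,\infty)$ with $\psi(0+)=0$. Two gauges are *equivalent* if $\psi_1\asymp\psi_2$ near $0$. A gauge is *slow* if $\psi(\tau)/\sqrt\tau\to\infty$ as $\tau\downarrow0$.

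**Definition 2.3.** A *descent arc* of $\Phi$ at $\bar u$ is a definable curve $\gamma:(0,\epsilon)\to\mathbb R^N$ such that, as $\tau\downarrow0$,

$$\gamma(\tau)\to\bar u,\qquad \Phi(\gamma(\tau))=\Phi(\bar u)+\tau,\qquad \|\gamma'(\tau)\|\,|\partial\Phi|(\gamma(\tau))=O(1).$$

Its gauge is $\|\gamma(\tau)-\bar u\|$. The arc is *slow* if its gauge is slow.

For smooth $\Phi$, the last condition says that the angle between the arc and the gradient stays away from $\pi/2$.

**Lemma 2.4.** [17]

(i) Sets described by first-order formulas in definable data are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function on $(0,\epsilon)$ is $C^2$ and monotone near $0$.

(ii) A definable family of nonempty sets has a definable selection. Every point in the closure of a definable set is the limit of a definable curve in that set.

(iii) A definable map on a subset of $\mathbb R^2$ is $C^2$ outside a definable set with empty interior. Finite unions of such sets have empty interior.

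(iv) Given finitely many definable subsets of $\mathbb R^2$, there are finitely many positive continuous definable functions on some $(0,\epsilon)$, with disjoint graphs, that have the following property. Each graph, and each open strip into which the graphs cut $(0,\epsilon)\times(0,\infty)$, is contained in or disjoint from each given set.

(v) A globally subanalytic gauge is asymptotic to $c\tau^e$, with $c>0$ and $e>0$ rational.

**Lemma 2.5.** [18] Let $\Phi$ be definable and $\bar u$ critical.

(i) (KL property) There are $\epsilon>0$ and a concave $C^1$ function $\varphi$ on $(0,\epsilon)$, with $\varphi(0+)=0$ and $\varphi'>0$, such that $\varphi'(\Phi(u)-\Phi(\bar u))\,|\partial\Phi|(u)\ge1$ whenever $\|u-\bar u\|<\epsilon$ and $0<\Phi(u)-\Phi(\bar u)<\epsilon$.

(ii) (Chain rule) If $\gamma$ is a definable curve in $\operatorname{dom}\partial\Phi$, then for all but finitely many $\tau$ we have $(\Phi\circ\gamma)'(\tau)=\langle\xi,\gamma'(\tau)\rangle$ for every $\xi\in\partial\Phi(\gamma(\tau))$.

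Part (ii) is the projection formula of [18], applied on the intervals where $\gamma$ stays in one stratum. If one can take $\varphi(\tau)=c\tau^{1-\theta}$ in (i), then $\theta$ is a *KL exponent* at $\bar u$.

**Lemma 2.6.** [7, Theorem 2.9] Let $\Phi$ be definable. Suppose that, for some $c,C>0$ and all $k$,

$$\Phi(u^k)-\Phi(u^{k+1})\ge c\|u^{k+1}-u^k\|^2,\qquad |\partial\Phi|(u^{k+1})\le C\|u^{k+1}-u^k\|.\tag{2.3}$$

If $(u^k,\Phi(u^k))$ has a subsequence converging to $(\bar u,\Phi(\bar u))$, then the whole sequence converges to this limit.

Note that (2.3) implies (2.1).

**Lemma 2.7.** (Whitney-Glaeser extension; see [19]) There is a constant $C_W$ with the following property. Let $x^i,w^i\in\mathbb R^n$ and $c_i\in\mathbb R$ satisfy, for all $i,j$,

$$\|w^i-w^j\|\le\eta\|x^i-x^j\|,\qquad |c_i-c_j-\langle w^j,x^i-x^j\rangle|\le2\eta\|x^i-x^j\|^2.$$

Then some function on $\mathbb R^n$ with $C_W\eta$-Lipschitz gradient has value $c_i$ and gradient $w^i$ at each $x^i$.

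**Lemma 2.8.** The following statements hold near $0$.

(i) A gauge $\psi$ has $\psi'>0$. If $\gamma$ is a definable curve with $\gamma=O(\psi)$, then $\gamma/\psi$ and $\gamma'/\psi'$ have the same finite limit.

(ii) A slow gauge is concave, $\tau\psi'(\tau)^2\to\infty$, and $\tau\psi'(\tau)$ is increasing. Its inverse $\chi$ is convex, with $\chi'(t)=o(t)$ and $\chi''(t)\to0$.

**Proof.** All the ratios involved are definable, so they have limits in $[-\infty,\infty]$, and l'Hôpital's rule identifies these limits. This gives (i), the limit of $\tau\psi'^2$, and, since $\chi(t)=o(t^2)$, the limits for $\chi$. The monotone function $\psi'$ tends to $\infty$ at $0$, so it is decreasing. Hence $0<\tau\psi'\le\psi\to0$, and the monotone function $\tau\psi'$ is increasing. $\square$

**Definition 2.9.** For a slow gauge $\psi$ with inverse $\chi$, let $R_\psi$ solve the scalar gradient flow $\dot R=-\chi'(R)$ from a fixed small value $t_*>0$. Thus $R_\psi$ is the inverse of

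$$T(t)=\int_t^{t_*}\frac{d\zeta}{\chi'(\zeta)}.$$

A sequence $\{e_k\}$ *has rate* $\psi$ if, for some $C\ge1$ and all large $k$,

$$C^{-1}R_\psi(Ck)\le e_k\le C\,R_\psi(k/C).\tag{2.4}$$

Since $\chi'(t)=o(t)$, we have $T(0+)=\infty$ and $\log R_\psi(k)=o(k)$. Thus (2.4) excludes linear convergence. For $\psi(\tau)=\tau^{1/\alpha}$ with $\alpha>2$, it means $e_k\asymp k^{-1/(\alpha-2)}$.

The next lemma is a version of the Bochnak-Łojasiewicz inequality (compare [12,13]).

**Lemma 2.10.** Let $\Phi$ be definable, $\bar u$ critical, $\psi$ a gauge, and $M>0$. For all small $\tau>0$,

$$\Phi(u)=\Phi(\bar u)+\tau,\quad \|u-\bar u\|\le M\psi(\tau)\quad\Longrightarrow\quad 2M\psi'(\tau)\,|\partial\Phi|(u)\ge1.$$

**Proof.** Otherwise, Lemma 2.4 gives a definable curve $\gamma(\tau)$ of counterexamples on some $(0,\epsilon)$. Lemma 2.8(i) gives $\|\gamma'\|\le2M\psi'$ near $0$, while the chain rule gives $\|\gamma'\|\,|\partial\Phi|(\gamma)\ge1$. This is a contradiction. $\square$

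## 3 Algorithm and convergence analysis

Write $v=(x,y,z)$, $\omega=(v,\lambda)$, $\rho=Ax+y+z-b$, and $G(v)=g(y)+h(z)+l(v)$. The augmented Lagrange function of (1.1) is

$$\mathcal L_\beta(\omega)=f(x)+G(v)-\langle\lambda,\rho\rangle+\tfrac\beta2\|\rho\|^2.$$

**Algorithm 1.** 3-BPRSM [5], without a stopping test. Given $\omega^0$, for $k=0,1,\dots$ compute

$$\begin{aligned}
x^{k+1}&\in\operatorname*{argmin}_x\{\mathcal L_\beta(x,y^k,z^k,\lambda^k)+\Delta_\phi(x,x^k)\},\\
\lambda^{k+\frac12}&=\lambda^k-r\beta(Ax^{k+1}+y^k+z^k-b),\\
y^{k+1}&\in\operatorname*{argmin}_y\mathcal L_\beta(x^{k+1},y,z^k,\lambda^{k+\frac12}),\\
z^{k+1}&\in\operatorname*{argmin}_z\mathcal L_\beta(x^{k+1},y^{k+1},z,\lambda^{k+\frac12}),\\
\lambda^{k+1}&=\lambda^{k+\frac12}-s\beta\rho^{k+1}.
\end{aligned}$$

A *run* is an infinite sequence satisfying these relations. We eliminate $y$ through the constraint and define

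$$G_0(x,z)=G(x,b-Ax-z,z),\qquad F(x,z)=f(x)+G_0(x,z),\qquad E(x,z,\rho)=F(x,z)+\beta\|\rho\|^2.$$

Thus $F$ is the objective of (1.1) on its feasible set.

**Assumption 3.1.**

(i) $f$ is proper and lower semicontinuous, $\nabla G$ is $L$-Lipschitz, and $F$ is definable.

(ii) $0<r+s<2$.

(iii) $\phi$ is $\sigma$-strongly convex with Lipschitz gradient, $\beta\ge c_0$, and $\sigma\ge c_0\beta$, where $c_0$ is given by the next lemma.

**Lemma 3.2.** There is $c_0\ge1$, depending only on $L,\|A\|,r,s$, such that under Assumption 3.1 the sequence $u^k=(x^k,z^k,\rho^k)$, $k\ge1$, satisfies (2.3) for $E$.

**Proof.** Put $\kappa=1-r-s$, so that $|\kappa|<1$. Let $\Delta x=x^{k+1}-x^k$, and similarly for the other variables. Set

$$X=\|\Delta x\|,\qquad S^2=X^2+\|\Delta z\|^2+\|\rho^k\|^2.$$

Constants in $O(\cdot)$ depend only on $L,\|A\|,r,s$, and $\beta\ge1$ is large.

The optimality conditions for $y$ and $z$ are

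$$\lambda^{k+\frac12}=\nabla_yG(x^{k+1},y^{k+1},z^k)+\beta(\rho^{k+1}-\Delta z)=\nabla_zG(v^{k+1})+\beta\rho^{k+1}.\tag{3.1}$$

Consequently, for $k\ge1$,

$$\lambda^k=\nabla_zG(v^k)+(1-s)\beta\rho^k.\tag{3.2}$$

Substitution into the first multiplier update gives

$$\rho^{k+1}=\kappa\rho^k-rA\Delta x-\beta^{-1}[\nabla_zG(v^{k+1})-\nabla_zG(v^k)].$$

Hence $\Delta y=-(r+s)\rho^k-(1+r)A\Delta x-\Delta z+O(\|\Delta v\|/\beta)$. Since $r+s>0$, we get $\|\Delta v\|=O(S)$ and $S=O(\|\Delta v\|)$. Using also the second equality in (3.1) and $\nabla_zG_0=\nabla_zG-\nabla_yG$, we obtain

$$\rho^{k+1}=\kappa\rho^k+O(X+S/\beta),\qquad \nabla_zG_0(x^k,z^k)=-\beta\Delta z+O(S).\tag{3.3}$$

Let $\mathcal M_k$ be the smooth part of $\mathcal L_\beta(\cdot,y^k,z^k,\lambda^k)$. By (3.2) and (3.3), $\lambda^k=\nabla_yG(v^k)+O(\beta S)$. Since $\nabla_xG_0=\nabla_xG-A^\top\nabla_yG$,

$$\nabla\mathcal M_k(x)=\nabla_xG_0(x^k,z^k)+O(\beta S)\qquad\text{for }x\in[x^k,x^{k+1}].\tag{3.4}$$

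So far, the minimality of $x^{k+1}$ has not been used. Together with (3.4), it yields

$$f(x^{k+1})-f(x^k)+\langle\nabla_xG_0(x^k,z^k),\Delta x\rangle\le-\tfrac\sigma2X^2+O(\beta SX).$$

Expand $G_0$ to first order and use (3.3). With $\kappa_1=1-\kappa^2\in(0,1]$ and a constant $c=c(L,\|A\|,r,s)$, we get

$$E(u^{k+1})-E(u^k)\le-(\tfrac\sigma2-\beta)X^2-\beta\kappa_1S^2+c(\beta SX+S^2).$$

By Young's inequality, the right side is at most $-\beta\kappa_1S^2/4$ when $\beta\ge4c/\kappa_1$ and $\sigma\ge(2+c^2/\kappa_1)\beta$.

Finally, $-\nabla\mathcal M_k(x^{k+1})-\nabla\phi(x^{k+1})+\nabla\phi(x^k)\in\partial f(x^{k+1})$. With (3.3) and (3.4), this gives $|\partial E|(u^{k+1})\le CS$, where $C$ may also depend on $\beta$ and $\phi$. Since $S$ and $\|u^{k+1}-u^k\|$ bound each other up to constants, (2.3) follows. $\square$

**Remark 3.3.** We do not use [5, Lemma 3.4], because the identity in [5, (3.23)] omits the cross term $\langle\Delta y,\Delta z\rangle$. Our parameter conditions therefore differ from those of [5]. We have not tried to optimize $c_0$.

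**Theorem 3.4.** (Strong convergence) Under Assumption 3.1, every bounded run converges to a point $\omega^*$, and $u^k$ descends to $u^*=(x^*,z^*,0)$, where $(x^*,z^*)$ is critical for $F$. For $k\ge1$, the errors $\|\omega^k-\omega^*\|$ and $\|u^k-u^*\|$ bound each other up to constants. If $F$ is coercive, every run is bounded.

**Proof.** Let $u^{k_j}\to u^*$. By lower semicontinuity, the nonincreasing sequence $E(u^k)$ is bounded below, so $u^{k+1}-u^k\to0$. Comparing $x^{k_j}$ with $x^*$ in the subproblem that defines $x^{k_j}$ gives $\limsup f(x^{k_j})\le f(x^*)$. Hence $E(u^{k_j})\to E(u^*)$, and Lemma 2.6 applies. Criticality for $E$ gives $\rho^*=0$ and criticality for $F$. By (3.2), $\omega^k$ is a fixed Lipschitz function of $u^k$, while $u^k$ is an affine function of $\omega^k$. If $F$ is coercive, then so is $E$, which bounds the run. $\square$

We now turn to rates. In Lemmas 3.5–3.8, $\Phi$ is any proper lower semicontinuous definable function, $\bar u=0$ is critical, and $\Phi(0)=0$. The first lemma is the two-variable KL inequality.

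**Lemma 3.5.** There are $\epsilon,\epsilon'>0$ and increasing gauges $\psi_1<\dots<\psi_J<\epsilon$ on $(0,\epsilon')$, one of which is $\sqrt\tau$, with the following property. Put $\psi_0=0$, $\psi_{J+1}=\epsilon$, and

$$\Omega_i=\{(\tau,t):0<\tau<\epsilon',\ \psi_i(\tau)<t<\psi_{i+1}(\tau)\},\qquad 0\le i\le J.$$

If $\Omega_i$ contains $(\Phi(u),\|u\|)$ for some $u\in\operatorname{dom}\partial\Phi$, then there is a $C^2$ function $\Theta:\Omega_i\to[-N,N]$ such that:

(i) $2t\,\partial_\tau\Theta(\tau,t)\,|\partial\Phi|(u)\ge1$ whenever $(\tau,t)=(\Phi(u),\|u\|)\in\Omega_i$;

(ii) $\partial_\tau^2\Theta\ge0$ throughout $\Omega_i$, or $\partial_\tau^2\Theta\le0$ throughout $\Omega_i$;

(iii) $t|\partial_t\Theta(\tau,t)|\le2N/\log K$ whenever $K>1$ and $K\psi_i(\tau)\le t\le\psi_{i+1}(\tau)/K$.

**Proof.** For $\tau,t>0$, define

$$\mathfrak s(\tau,t)=\inf\{|\partial\Phi|(u):\Phi(u)=\tau,\ \|u\|=t\},\qquad D=\{0<\mathfrak s<\infty\}.$$

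By Lemma 2.5(i), $\mathfrak s(\tau,t)>0$ when $\tau$ and $t$ are small. Choose a definable map $U$ from $D$ to the unit sphere such that $\Phi(tU(\tau,t))=\tau$ and $|\partial\Phi|(tU(\tau,t))\le2\mathfrak s(\tau,t)$. For fixed $t$, the chain rule along $\tau\mapsto tU(\tau,t)$ gives

$$2t\,\|\partial_\tau U(\tau,t)\|\,\mathfrak s(\tau,t)\ge1\tag{3.5}$$

for all but finitely many $\tau$ with $(\tau,t)\in D$. Let $D_0$ consist of the points near which $U$ is defined and $C^2$, and at which (3.5) holds. Then $D\setminus D_0$ has empty interior.

Apply Lemma 2.4(iv) to $D$, $D_0$, the graph of $\sqrt\tau$, and the subsets of $D_0$ on which each of

$$\partial_\tau U_j,\qquad \partial_\tau^2\langle\varepsilon,U\rangle,\qquad (t\partial_t)^2\langle\varepsilon,U\rangle\qquad(1\le j\le N,\ \varepsilon\in\{\pm1\}^N)$$

is positive, zero, or negative. Let $\psi_1,\dots,\psi_J$ be those of the resulting functions that tend to $0$ at $0$. They include $\sqrt\tau$. Choose $\epsilon$ small and below the limits of the remaining functions, and then choose $\epsilon'$ small.

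If $\Omega_i$ contains $(\Phi(u),\|u\|)$ with $u\in\operatorname{dom}\partial\Phi$, then it meets $D$. It is therefore contained in $D$ and, being open, in $D_0$. Choose $\varepsilon$ with $\varepsilon_j\partial_\tau U_j\ge0$ on $\Omega_i$ for all $j$, and set $\Theta=\langle\varepsilon,U\rangle$. Then $\partial_\tau\Theta\ge\|\partial_\tau U\|$, so (3.5) gives (i). Property (ii) holds by construction.

For fixed $\tau$, the function $\Theta$ is convex or concave in $\log t$, and it is bounded by $N$. In (iii), it is defined on the open interval of radius $\log K$ about $\log t$. Its derivative lies between its left and right difference quotients, which proves (iii). $\square$

Put $\mathcal W=\{\psi_1,\dots,\psi_J\}$. In the next three lemmas, $\{u^k\}$ descends to $0$ with constant $a$ and does not terminate, so $t_k,\tau_k>0$. Fix

$$c=a/8,\qquad K\ge\max\{4,2/\sqrt a\}\quad\text{such that}\quad \eta:=\frac{2N}{\log(K/2)}\le\frac c4.$$

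Call an index $k$ *free* if $t_k\ge K\sqrt{\tau_k}$ and $t_k/\psi(\tau_k)\notin(1/K,K)$ for every $\psi\in\mathcal W$. By (2.2),

$$t_k\ge K\sqrt{\tau_k}\quad\Longrightarrow\quad d_{k+1}\le\tfrac12t_k\ \text{ and }\ \tfrac12t_k\le t_{k+1}\le\tfrac32t_k.\tag{3.6}$$

**Lemma 3.6.** There is $\Lambda=\Lambda(N,J,a)\ge1$ such that $t_{k'}\ge t_k/\Lambda$ whenever $k$ is large and all of $k,k+1,\dots,k'$ are free.

**Proof.** Each large free index $j$ satisfies $K\psi_i(\tau_j)\le t_j\le\psi_{i+1}(\tau_j)/K$ for some $i$. Suppose first that $i$ is the same for $j=k,\dots,k'$, and that $k'>k$. Take $\Theta$ from Lemma 3.5, and put $\Theta_j=\Theta(\tau_j,t_j)$ and $e_j=d_j/t_j$.

Let $k\le j<k'$. By (3.6) and monotonicity of the gauges, the rectangle with opposite corners $(\tau_j,t_j)$ and $(\tau_{j+1},t_{j+1})$ lies in

$$\{(K/2)\psi_i(\tau)\le t\le(2/K)\psi_{i+1}(\tau)\}\subset\Omega_i.$$

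Thus $|\partial_t\Theta|\le\eta/t$ on this rectangle. Along either side parallel to the $t$-axis, $\Theta$ changes by at most $2\eta e_{j+1}\le ce_{j+1}/2$.

If $\Theta$ is concave in $\tau$, then Lemma 3.5(i) at $u^j$ and (2.1) give

$$\Theta(\tau_j,t_j)-\Theta(\tau_{j+1},t_j)\ge\frac{ad_{j+1}^2}{2t_jd_j}\ge c\,\frac{e_{j+1}^2}{e_j}\ge c(2e_{j+1}-e_j).$$

If $\Theta$ is convex in $\tau$, we use Lemma 3.5(i) at $u^{j+1}$ instead:

$$\Theta(\tau_j,t_{j+1})-\Theta(\tau_{j+1},t_{j+1})\ge\frac a2e_{j+1}\ge c(2e_{j+1}-e_j).$$

In both cases, $\Theta_j-\Theta_{j+1}\ge c(\frac32e_{j+1}-e_j)$. Sum this over $k<j<k'$. Since $|\Theta|\le N$, and $e_{k+1}\le1$ by (3.6), we obtain

$$\sum_{j=k+1}^{k'}e_j\le3+4N/c.$$

As $t_{j-1}\le t_j(1+e_j)$, it follows that $t_k\le\Lambda_0t_{k'}$, where $\Lambda_0=\exp(3+4N/c)$.

In general, $t_j\ge K\psi_i(\tau_j)$ and (3.6) imply $t_{j+1}>\psi_i(\tau_{j+1})$. So $i$ cannot decrease along consecutive free indices, and it changes at most $J$ times. At each change, $t_j$ decreases by a factor of at most two. Hence $\Lambda=(2\Lambda_0)^{J+1}$ suffices. $\square$

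**Lemma 3.7.** There is $M\ge1$, depending only on $\Phi$ and $a$, such that one of the following holds for all large $k$: either $t_k\le M\sqrt{\tau_k}$, or, for a fixed slow $\psi\in\mathcal W$,

$$M^{-1}\psi(\tau_k)\le t_k\le M\psi(\tau_k).\tag{3.7}$$

**Proof.** Choose $K'\ge K$ so that $K\psi\le K'\tilde\psi$ near $0$ whenever $\psi,\tilde\psi\in\mathcal W$ and $\psi=O(\tilde\psi)$. Put $M=4\Lambda K'$.

Let $\psi\in\mathcal W$ be slow or equal to $\sqrt\tau$, and set $Q_k=t_k/\psi(\tau_k)$. Let $I=[K',M]$. If $\psi$ is slow, we also allow $I=[1/M,1/K']$. We claim that

$$\text{there are no large indices }k<k'\text{ with }Q_k>\max I\text{ and }Q_{k'}<\min I.\tag{3.8}$$

For large $j$, the inequality $Q_j\ge\min I$ implies $t_j\ge K\sqrt{\tau_j}$. Moreover, every large $j$ with $Q_j\in I$ is free. Indeed, the choice of $K'$ handles the members of $\mathcal W$ equivalent to $\psi$, and the ratio of any other member to $\psi$ tends to $0$ or $\infty$.

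If (3.8) failed, we could take $k,k'$ with $Q_j\in I$ for all $k<j<k'$. Apply (3.6) to the first and last steps, and Lemma 3.6 in between. Since $\psi(\tau_{k'})\le\psi(\tau_k)$,

$$\frac{Q_{k'}}{Q_k}\ge\frac{t_{k'}}{t_k}\ge\frac1{4\Lambda}=\frac{\min I}{\max I}.$$

This contradiction proves (3.8).

If $t_k<K'\sqrt{\tau_k}$ infinitely often, then (3.8) for $\sqrt\tau$ gives the first alternative. Suppose instead that $t_k\ge K'\sqrt{\tau_k}$ eventually. Since $t_k\to0$, Lemma 3.6 shows that infinitely many indices are not free. Hence some $\psi\in\mathcal W$ has $1/K<Q_k<K$ infinitely often. This gauge is slow, since otherwise $K\psi\le K'\sqrt\tau$ near $0$. Applying (3.8) to both intervals gives (3.7). $\square$

**Lemma 3.8.** Suppose that (3.7) holds for all large $k$, for some slow gauge $\psi$ and some $M\ge1$. Then $\{t_k\}$ has rate $\psi$, and $\sum_{j>k}d_j\le Ct_k$ for large $k$. The constants depend only on $a$ and $M$. Moreover, $\psi$ is equivalent to the gauge of a descent arc.

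**Proof.** By Lemma 2.10, $\psi'(\tau_k)d_k\ge1/(2M)$ for large $k$. By (2.2), $d_{k+1}=o(t_k)$.

*Upper bound.* With $c_1=a/(4M^2)$, we have $\tau_{k-1}-\tau_k\ge c_1/\psi'(\tau_k)^2$. By Lemma 2.8(ii), the right side is eventually at most $\tau_k$, and $\psi'\ge\psi'(\tau_k)/2$ on $[\tau_k,2\tau_k]$. Therefore

$$T(\psi(\tau_k))-T(\psi(\tau_{k-1}))=\int_{\tau_k}^{\tau_{k-1}}\psi'(\tau)^2\,d\tau\ge c_1/4.$$

Summation gives $t_k\le MR_\psi(c_1k/5)$ for large $k$.

*Lower bound.* Let $k_i$ be the first index with $t_k\le2^{-i}$, and put $\zeta_i=M2^{-i}$. For large $i$, we have $t_{k_i}\ge\frac34 2^{-i}$ and $\tau_{k_i}\le\chi(\zeta_i)$. By the Cauchy-Schwarz inequality and (2.1),

$$2^{-2i-4}\le(t_{k_i}-t_{k_{i+1}})^2\le(k_{i+1}-k_i)\,\chi(\zeta_i)/a.$$

Convexity of $\chi$ gives $T(\zeta_i)-T(\zeta_{i-1})\le\zeta_i/\chi'(\zeta_i)\le\zeta_i^2/\chi(\zeta_i)$. Consequently,

$$k_{i+1}-k_i\ge\frac a{16M^2}\,[T(\zeta_i)-T(\zeta_{i-1})].$$

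Since $T(0+)=\infty$, we get $k_{i+1}\ge c_2T(\zeta_i)$ for large $i$, where $c_2=a/(17M^2)$. For a large index $k$, choose $i$ with $2^{-i-2}<t_k\le2^{-i-1}$. Then $k\ge k_{i+1}\ge c_2T(4Mt_k)$, that is, $4Mt_k\ge R_\psi(k/c_2)$.

*Length.* Suppose that $\psi'(\tau_j)d_j\ge B$ for all $j>k$. Concavity gives

$$\psi(\tau_j)-\psi(\tau_{j+1})\ge aB\,d_{j+1}^2/d_j\ge aB(2d_{j+1}-d_j).$$

After summation,

$$t_k\le\sum_{j>k}d_j\le2d_{k+1}+\frac{\psi(\tau_k)}{aB}.\tag{3.9}$$

The choice $B=1/(2M)$ proves the length estimate.

*The arc.* With $B=2M/a$, (3.9) would give $t_k\le(\frac12+o(1))t_k$, which is impossible. Hence $\psi'(\tau_j)d_j<2M/a$ infinitely often. The definable family of sets

$$\{u:\Phi(u)=\tau,\ \psi(\tau)/M\le\|u\|\le M\psi(\tau),\ \psi'(\tau)|\partial\Phi|(u)\le2M/a\}$$

is thus nonempty for arbitrarily small $\tau$, and therefore for all small $\tau$. A definable selection $\gamma$ has $\|\gamma'\|=O(\psi')$ by Lemma 2.8(i). It is the required descent arc. $\square$

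**Theorem 3.9.** (Exact rates of descent sequences) Let $\Phi$ be proper, lower semicontinuous, and definable, and let $\bar u$ be critical.

(i) The gauges of slow descent arcs at $\bar u$ form finitely many equivalence classes. Let $\mathcal S(\Phi,\bar u)$ be a set of representatives, possibly empty.

(ii) Every sequence descending to $\bar u$ satisfies exactly one of the following alternatives for all large $k$:

- (a) $(1+C^{-1})\tau_k\le\tau_{k-1}$ and $t_k\le C\sqrt{\tau_k}\le C^2|\partial\Phi|(u^k)$. Thus the sequence converges at least linearly.
- (b) For a unique $\psi\in\mathcal S(\Phi,\bar u)$,

$$C^{-1}R_\psi(Ck)\le t_k\le CR_\psi(k/C),\qquad t_k\asymp\psi(\tau_k)\asymp\sum_{j\ge k}\|u^{j+1}-u^j\|.$$

The constants depend only on $\Phi$, $\bar u$, $a$, and the chosen representatives. The index from which the estimates hold depends on the sequence.

(iii) Every $\psi\in\mathcal S(\Phi,\bar u)$ occurs in (b) for some descent sequence.

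**Proof.** Normalize $\bar u=0$ and $\Phi(0)=0$. Let $\gamma$ be a slow descent arc with gauge $\psi$. Put $\chi=\psi^{-1}$ and $\Gamma(t)=\gamma(\chi(t))$. By Lemma 2.8(i), $\Gamma'(t)$ tends to a unit vector. Hence, for small $t,t'$,

$$\|\Gamma(t)\|=t,\qquad |t-t'|\le\|\Gamma(t)-\Gamma(t')\|\le2|t-t'|,\qquad |\partial\Phi|(\Gamma(t))\le C_0\chi'(t).$$

Fix $\mu\ge1$ and a small $t_0>0$. Define $t_{k+1}\in(0,t_k)$ and $u^k$ by

$$\delta_k:=t_k-t_{k+1}=\chi'(t_{k+1})/\mu,\qquad u^k=\Gamma(t_k).\tag{3.10}$$

This is well defined and $t_k\to0$, because $\chi'$ is positive, continuous, and increasing, with $\chi'(0+)=0$. Convexity gives $\Phi(u^k)-\Phi(u^{k+1})\ge\mu\delta_k^2$, while $d_{k+1}\le\max\{2,C_0\mu\}\delta_k$. So $\{u^k\}$ descends to $0$, with $t_k=\psi(\tau_k)$. Lemma 3.8 now proves (iii).

Apply Lemma 3.7 to this sequence. Its first alternative is impossible because $\psi$ is slow. Thus $\psi(\tau_k)\asymp\tilde\psi(\tau_k)$ for some $\tilde\psi\in\mathcal W$. The definable ratio $\psi/\tilde\psi$ has a limit, so the two gauges are equivalent. Since $\mathcal W$ is finite and independent of the sequence, (i) follows.

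For (ii), a terminating sequence satisfies (a). For any other sequence, apply Lemma 3.7. If $t_k\le M\sqrt{\tau_k}$, then Lemma 2.10 gives $|\partial\Phi|(u^k)\ge\sqrt{\tau_k}/M$, and (2.1) gives $\tau_{k-1}\ge(1+a/M^2)\tau_k$. This is (a). Otherwise, Lemma 3.8 shows that the gauge in (3.7) is equivalent to a member of $\mathcal S(\Phi,\bar u)$. Applying that lemma to this member, with a larger $M$, gives (b). Uniqueness follows from $t_k\asymp\psi(\tau_k)$, which also excludes (a). $\square$

In the subanalytic case, the list has an explicit description. Let $\Sigma(\Phi,\bar u)$ be the set of $\alpha>2$ for which there are $u_j\to\bar u$ and $\xi_j\in\partial\Phi(u_j)$ with $0<\Phi(u_j)-\Phi(\bar u)\to0$ and

$$\sup_j\frac{\|\xi_j\|\,\|u_j-\bar u\|}{\Phi(u_j)-\Phi(\bar u)}<\infty,\qquad \frac{\langle\xi_j,u_j-\bar u\rangle}{\Phi(u_j)-\Phi(\bar u)}\to\alpha.\tag{3.11}$$

These numbers are nonsmooth counterparts of the characteristic exponents of [12].

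**Theorem 3.10.** (Exact exponents) In Theorem 3.9, let $\Phi$ be globally subanalytic.

(i) One can take $\mathcal S(\Phi,\bar u)=\{\tau^{1/\alpha}:\alpha\in\Sigma(\Phi,\bar u)\}$.

(ii) The union of the sets $\Sigma(\Phi,\bar u)$ over all critical points is a finite subset of $\mathbb Q$. This remains true if $\Phi$ also ranges over a globally subanalytic family.

(iii) A sequence descending to $\bar u$ either converges at least linearly or satisfies, for one $\alpha\in\Sigma(\Phi,\bar u)$,

$$t_k\asymp k^{-\frac1{\alpha-2}},\qquad \tau_k\asymp k^{-\frac\alpha{\alpha-2}},\qquad \min_{k<j\le2k}|\partial\Phi|(u^j)\asymp k^{-\frac{\alpha-1}{\alpha-2}}.$$

(iv) In both cases, for some $C=C(\Phi,\bar u,a)$ and all large $k$,

$$\|u^k-\bar u\|\le Ck\,|\partial\Phi|(u^k),\qquad \Phi(u^k)-\Phi(\bar u)\le Ck\,|\partial\Phi|(u^k)^2.$$

**Proof.** Normalize as before.

(i) Let $\gamma(\tau)\to0$ be a definable curve with $\Phi(\gamma(\tau))=\tau$, and let $\xi(\tau)\in\partial\Phi(\gamma(\tau))$ be definable. By Lemmas 2.4(v) and 2.8, $\psi:=\|\gamma\|\sim c\tau^e$ with $e>0$ rational, and $\|\gamma'\|\sim\psi'\sim e\psi/\tau$. Therefore

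$$\|\xi\|\|\gamma'\|=O(1)\quad\Longleftrightarrow\quad\|\xi\|\|\gamma\|=O(\tau).$$

Lemma 2.8(i) also gives $\gamma=(\psi/\psi')\gamma'+o(\psi)$. When the two equivalent bounds hold, the chain rule $\langle\xi,\gamma'\rangle=1$ thus yields $\langle\xi,\gamma\rangle/\tau\to1/e$.

For a slow descent arc, take $\xi$ of least norm. Then $1/e\in\Sigma(\Phi,0)$. Conversely, let $\alpha\in\Sigma(\Phi,0)$. For some $C$, the point $(0,0,\alpha)$ lies in the closure of

$$\{(u,\tau,\langle\xi,u\rangle/\tau):\tau=\Phi(u)>0,\ \xi\in\partial\Phi(u),\ \|\xi\|\|u\|\le C\tau\}.$$

Select a definable curve in this set tending to that point, parametrize it by $\tau$, and select $\xi$ definably. We obtain a descent arc with $e=1/\alpha<1/2$.

(ii) Condition (3.11) is first-order: there is $C$ such that, for every $\epsilon>0$, some pair $(u,\xi)$ satisfies the bound with constant $C$ and the limit conditions to within $\epsilon$. Hence each union in (ii) is a definable subset of $\mathbb R$. By the proof of (i), it consists of rationals. It contains no interval, so it is finite.

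(iii) The first two estimates are Theorem 3.9(ii)(b). Lemma 2.10 then gives, for all large $k$,

$$|\partial\Phi|(u^k)\ge c\,\tau_k^{1-1/\alpha}\asymp k^{-\frac{\alpha-1}{\alpha-2}}.\tag{3.12}$$

Summing (2.1) gives $ak\min_{k<j\le2k}|\partial\Phi|(u^j)^2\le\tau_k$, which is the matching upper bound.

(iv) In the sublinear case, combine (iii) with (3.12). In the linear case, use Theorem 3.9(ii)(a). $\square$

For semialgebraic $\Phi$ described with rational coefficients, the union in (ii) can be computed from (3.11) by quantifier elimination.

To return to 3-BPRSM, we first show that strongly convex auxiliary variables create no new rates.

**Lemma 3.11.** Let $\Phi(u,w)=\Phi_0(u)+H(u,w)$ be definable, where $\nabla H$ is Lipschitz and $H(u,\cdot)$ is strongly convex uniformly in $u$. Put $\Psi(u)=\min_w\Phi(u,w)$. If $(\bar u,\bar w)$ is critical for $\Phi$, then every member of $\mathcal S(\Phi,(\bar u,\bar w))$ is equivalent to a member of $\mathcal S(\Psi,\bar u)$.

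**Proof.** The minimizer $\hat w(u)$ of $H(u,\cdot)$ is Lipschitz, $\bar w=\hat w(\bar u)$, and $\partial\Psi(u)=\partial\Phi_0(u)+\nabla_uH(u,\hat w(u))$. Let $(u(\tau),w(\tau))$ be a slow descent arc with gauge $\psi$. Along it, $|\partial\Phi|=O(1/\psi')$. Strong convexity gives $\|w-\hat w(u)\|=O(1/\psi')=o(\sqrt\tau)$. It follows that

$$|\partial\Psi|(u)=O(1/\psi'),\qquad \|u-\bar u\|\asymp\psi,\qquad \tilde\tau:=\Psi(u)-\Psi(\bar u)=\tau+o(\tau).$$

By Lemma 2.8, $d\tilde\tau/d\tau\to1$, $\|du/d\tilde\tau\|=O(\psi')$, and $\psi(\tilde\tau)\asymp\psi(\tau)$. So $u$, parametrized by $\tilde\tau$, is a descent arc of $\Psi$ with an equivalent gauge. $\square$

**Theorem 3.12.** (Convergence rate of 3-BPRSM) Let Assumption 3.1 hold, and let a bounded run have limit $\omega^*$. Then either $\omega^k\to\omega^*$ at least R-linearly, or $\|\omega^k-\omega^*\|$ has rate $\psi$ for some $\psi\in\mathcal S(F,(x^*,z^*))$. This finite list does not depend on $r,s,\beta$, or $\phi$.

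If $F$ is globally subanalytic, the second alternative reads

$$\|\omega^k-\omega^*\|\asymp k^{-1/(\alpha-2)},\qquad\alpha\in\Sigma(F,(x^*,z^*)),$$

and in both alternatives $\|\omega^k-\omega^*\|\le Ck\|v^k-v^{k-1}\|$ for all large $k$.

**Proof.** By Theorem 3.4, we may apply Theorem 3.9 to $E$ and $\{u^k\}$. Lemma 3.11, with $H=\beta\|\rho\|^2$, replaces the resulting gauge by an equivalent member of $\mathcal S(F,(x^*,z^*))$, and Lemma 3.8 applies to this member. The remaining statements follow from Theorem 3.10 and the second inequality in (2.3). $\square$

**Theorem 3.13.** (Every rate is attained by 3-BPRSM) Let Assumption 3.1(i) and (ii) hold. Suppose that $f+\frac\varrho2\|\cdot\|^2$ is convex for some $\varrho\ge0$, and that $G_0(x,\cdot)$ is $\mu_0$-strongly convex for all $x$, where $\mu_0>0$. Then there is $\beta_1$ with the following property. For every $\beta\ge\beta_1$, every $\sigma>0$, every critical point $(x^*,z^*)$ of $F$, and every $\psi\in\mathcal S(F,(x^*,z^*))$, there are a $\sigma$-strongly convex kernel with Lipschitz gradient and a run such that $(x^k,z^k)\to(x^*,z^*)$ and $\|\omega^k-\omega^*\|$ has rate $\psi$.

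**Proof.** We prescribe the sequence $\{x^k\}$ and then construct a kernel that generates it. We may assume $\beta>L$ and $\sigma>\varrho+L$.

Let $\hat z(x)$ minimize $G_0(x,\cdot)$, and put $\Psi(x)=F(x,\hat z(x))$. By Lemma 3.11, $\Psi$ has a descent arc at $x^*$ whose gauge is equivalent to $\psi$. Define $\chi$ and $\Gamma$ for this arc as in the proof of Theorem 3.9. Choose $\xi(t)\in\partial\Psi(\Gamma(t))$ definably and of least norm. The limits

$$p=\lim_{t\downarrow0}\Gamma'(t),\qquad q=\lim_{t\downarrow0}\xi(t)/\chi'(t)$$

exist, $\|p\|=1$, and the chain rule gives $\langle p,q\rangle=1$. Hence $B=qq^\top+I-pp^\top$ is positive definite and $Bp=q$.

Take $t_k$ and $\delta_k$ from (3.10), with $\mu\ge1$ to be chosen, and set $x^k=\Gamma(t_k)$. Start with $z^0=\hat z(x^0)$, $\rho^0=0$, and $\lambda^0=\nabla_zG(v^0)$. Generate $y^k,z^k,\lambda^k$ by the last four steps of Algorithm 1. Then (3.2)–(3.4) hold for all $k\ge0$.

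Put $P_k=\|\rho^k\|$ and $Z_k=\|z^k-\hat z(x^k)\|$. For large $\beta$, (3.3) gives $S=O(X+P_k+Z_k/\beta)$. A gradient step of size $1/\beta$ on $G_0(x^k,\cdot)$ contracts by the factor $1-\mu_0/\beta$. So (3.3) also gives

$$P_{k+1}+Z_{k+1}\le|\kappa|P_k+(1-\mu_0/\beta)Z_k+O(X+S/\beta),$$

where the constant may now depend on $\mu_0$. Put $\epsilon=\mu_0/(4\beta)$. Since $X\le2\delta_k$, for $\beta\ge\beta_1$ large enough we get

$$P_{k+1}+Z_{k+1}\le(1-2\epsilon)(P_k+Z_k)+C_1\delta_k.$$

Because $\chi''\to0$, we have $\delta_{k+1}\ge(1-\epsilon)\delta_k$ when $t_0$ is small. Induction yields

$$P_k+Z_k\le C_1\delta_k/\epsilon.\tag{3.13}$$

Now define

$$\zeta^{k+1}=\xi(t_{k+1})-\nabla_xG_0(x^{k+1},\hat z(x^{k+1}))+\nabla\mathcal M_k(x^{k+1})\in\partial(f+\mathcal M_k)(x^{k+1}).$$

By (3.4) and (3.13), $\|\zeta^{k+1}-\xi(t_{k+1})\|\le C_2\delta_k$, where $C_2$ does not depend on $\mu$ or $t_0$. Put $\eta=C_2+1$, and fix $\mu$ with $\mu\lambda_{\min}(B)\ge\sigma+C_W\eta$.

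Both $\xi(t_{k+1})$ and $\mu B(x^k-x^{k+1})$ equal $\mu\delta_k(q+o(1))$, uniformly in $k$ as $t_0\to0$. For small $t_0$, the vectors

$$w^k=\sum_{j>k}\zeta^j-\mu B(x^k-x^*)$$

therefore satisfy $\|w^k-w^{k+1}\|\le\eta\delta_k$. Put $c_k=\sum_{j\ge k}\langle w^j,x^j-x^{j+1}\rangle$. Both series converge, since $\sum\delta_j=t_0$. For $k<k'$ and $i\in\{k,k'\}$, we have $\|w^k-w^{k'}\|\le\eta(t_k-t_{k'})$ and

$$|c_k-c_{k'}-\langle w^i,x^k-x^{k'}\rangle|=\Big|\sum_{j=k}^{k'-1}\langle w^j-w^i,x^j-x^{j+1}\rangle\Big|\le2\eta(t_k-t_{k'})^2.$$

Since $t_k-t_{k'}\le\|x^k-x^{k'}\|$, Lemma 2.7 gives a function $W$ with $C_W\eta$-Lipschitz gradient and $\nabla W(x^k)=w^k$. The kernel

$$\phi(x)=\tfrac\mu2\langle B(x-x^*),x-x^*\rangle+W(x)$$

is $\sigma$-strongly convex, has Lipschitz gradient, and satisfies $\nabla\phi(x^k)-\nabla\phi(x^{k+1})=\zeta^{k+1}$. Thus $x^{k+1}$ is a critical point of the $x$-subproblem. That subproblem is strongly convex, so $x^{k+1}$ is its unique solution, and we have constructed a run.

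By Lemma 3.8 applied to $\Psi$, $\{t_k\}$ has rate $\psi$. Finally, (3.2), (3.13), and $\delta_k=o(t_k)$ show that $\omega^k$ converges, with $\|\omega^k-\omega^*\|\asymp t_k$. $\square$

## 4 Examples

The sparse reconstruction model tested in [5] is

$$\min\ e\sum_{i=1}^n|x_i|^{1/2}+\tfrac12\|y\|^2+\tfrac12\|D_1x+D_2y+z\|^2\quad\text{s.t.}\quad Ax+y+z=b,$$

with $e>0$. Here $F$ is coercive, and it is semialgebraic jointly in the variables and the data. Under Assumption 3.1(ii) and (iii), every run therefore converges at least linearly or at an exact power rate. The exponent lies in a finite set depending only on $m$ and $n$.

The following examples compare the exact rates with (1.2).

**Example 4.1.** (Linear convergence with KL exponent near one) Let $\nu\ge4$ be even. In polar coordinates $u=(t\cos\vartheta,t\sin\vartheta)$, put

$$\Phi(u)=t^2\sin^\nu\vartheta+t^\nu\sin^2\vartheta.$$

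This function is semialgebraic and has a locally Lipschitz gradient. Since $t\partial_t\Phi\ge2\Phi$, its critical points are exactly its global minimizers, which form the $u_1$-axis.

Along any descent arc, $\|\nabla\Phi\|\|u-\bar u\|=O(\Phi)$ by the proof of Theorem 3.10. Near a nonzero minimizer, $\Phi$ is $u_2^2$ times a positive smooth function. So $\|\nabla\Phi\|\ge c\sqrt\Phi$ there, and no arc is slow. At the origin,

$$t\|\nabla\Phi\|\ge|\partial_\vartheta\Phi|\ge2|\cot\vartheta|\,\Phi.$$

Thus $\cot\vartheta$ is bounded along a descent arc, so $\Phi\ge ct^2$ on it, and again no arc is slow. By Theorem 3.9, *every convergent descent sequence converges at least linearly*.

On the curve $\sin\vartheta=t$, however, $\Phi=2t^{\nu+2}$ and $\|\nabla\Phi\|=O(t^\nu)$. Every KL exponent at the origin is therefore at least $\nu/(\nu+2)$, and (1.2) gives at best $O(k^{-2/(\nu-2)})$.

**Example 4.2.** (An isolated critical point of a polynomial) Let $\nu\ge2$ and $P=2^\nu$. For $u=(w_0,\dots,w_\nu,\zeta_1,\dots,\zeta_{\nu-1})$, define

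$$\mathcal C(u)=w_0w_\nu^2+\sum_{i=1}^{\nu-1}\zeta_i(w_0w_{i+1}-w_i^2),\qquad \Phi(u)=\mathcal C(u)-\|u\|^{P+4}.$$

Euler's identity gives $\langle\nabla\Phi(u),u\rangle=3\Phi(u)-(P+1)\|u\|^{P+4}$. A polynomial has finitely many critical values, so this identity shows that $0$ is an isolated critical point. By (3.11), it also gives $\Sigma(\Phi,0)\subset(2,3]$.

For a nonterminating sequence, the bound $\Phi=O(\|u\|^3)$ excludes both alternative (a) and $\alpha<3$. Hence *every nonterminating sequence descending to $0$ has $\|u^k\|\asymp1/k$*. Such sequences exist, because each ray on which $\mathcal C>0$ gives a slow descent arc.

To estimate the KL exponent, consider the curve $\pi(\varepsilon)$ given by

$$w_0=1,\qquad w_i=\varepsilon^{2^{i-1}}\ \ (i\ge1),\qquad \zeta_i=-2^{\nu-i}\varepsilon^{P-2^i}.$$

On it, $\mathcal C=\varepsilon^P$, $\partial_{w_0}\mathcal C=O(\varepsilon^P)$, and $\partial_{w_1}\mathcal C=P\varepsilon^{P-1}$. All other partial derivatives vanish. At $u=\varepsilon\pi(\varepsilon)$, we get $\Phi\sim\varepsilon^{P+3}$ and $\|\nabla\Phi\|=O(\varepsilon^{P+1})$. Every KL exponent is thus at least $(P+1)/(P+3)$, and (1.2) gives at best $O(k^{-2/(2^\nu-1)})$.

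**Example 4.3.** (Rates that are not powers) Let $\Phi(u)=\chi(|u|)$ near $0\in\mathbb R$, and consider a nonterminating sequence descending to $0$. For $\chi(t)=e^{-1/t}$, we have $\log T(t)\sim1/t$, so $|u^k|\asymp1/\log k$. For $\chi(t)=t^2/\log(1/t)$, we have $T(t)\sim\frac14\log^2(1/t)$, so $\log(1/|u^k|)\asymp\sqrt k$.

More generally, let $\chi_1,\dots,\chi_N$ be inverses of slow gauges. Each coordinate half-axis gives a descent arc of $\sum_i\chi_i(|u_i|)$. Any finite collection of rates can therefore occur at a single strict minimizer.

## 5 Concluding remarks

At a critical point of a proper lower semicontinuous definable function, sequences descending to the point have finitely many possible sublinear rates, and these are exactly the rates of the slow descent arcs. The KL exponent bounds these rates but does not determine them. For 3-BPRSM under Assumption 3.1, the list depends only on the problem and the limit point. Under the assumptions of Theorem 3.13, the sublinear rates attainable by varying the kernel and the initial point are the same for all $(r,s)$ with $0<r+s<2$, including the ADMM choice $(0,1)$.

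The results are asymptotic, and the following questions remain.

(a) For a fixed kernel, which entries of the list are attained, and from which initial points?

(b) Does Theorem 3.13 hold without strong convexity in $z$ if Bregman distances are also added to the other two subproblems, as proposed in [5]?

(c) Under what conditions on the algorithm does $k^{1/(\alpha-2)}\|u^k-\bar u\|$ converge?

(d) Can the constant in Theorem 3.10(iv), and the index from which that bound holds, be estimated from the data? This would turn the bound into a certified stopping rule.
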